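# Necessary and Sufficient Conditions for the Stability of Best Rational Chebyshev Approximation under Variation of All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brosowski and Guerreiro [*J. Approx. Theory* **61** (1990), 279–321] studied how the solutions of a generalized rational Chebyshev approximation problem on a compact Hausdorff space $S$ depend on the data. They left a gap between their necessary and their sufficient conditions for upper semicontinuity of the optimal set, and asked whether normality is necessary. We close this gap. For every $S$, and relative to solvable perturbations of all data, we characterize the continuity of the minimal value and the upper and lower semicontinuity of both optimal set mappings. For functions that are not themselves approximants, normality is always necessary for upper semicontinuity if and only if $S$ has at most one isolated point. For such functions it is also necessary, for every $S$, whenever all nearby problems are solvable.

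## 1. Introduction

Let $S\neq\emptyset$ be a compact Hausdorff space, $T:=\{-1,1\}\times S$, and $N\in\mathbb N$. We write points of $T$ as $t=(\eta,s)$ and call $\pi_2(t)=s$ the *base point* of $t$.

Following Brosowski and Guerreiro [3], a *parameter* is a quadruple $\sigma=(B,C,\gamma,x)$ of continuous functions $B,C:S\to\mathbb R^N$, $\gamma:T\to[0,\infty)$, $x:S\to\mathbb R$. For $w\in\mathbb R^N$ put $p_w:=\langle B,w\rangle$ and $q_w:=\langle C,w\rangle$. It is required that
$$\Gamma:=\gamma(1,\cdot)+\gamma(-1,\cdot)>0,\qquad U_\sigma:=\{v\in\mathbb R^N\mid \|v\|=1,\ q_v>0\text{ on }S\}\ne\emptyset .$$
The set $\mathfrak P$ of parameters carries the topology of uniform convergence. If $q_v>0$, put $R_\sigma(v):=p_v/q_v$, and let $V_\sigma:=R_\sigma(U_\sigma)$.

A pair $(v,z)\in U_\sigma\times\mathbb R$ is *feasible* if
$$\eta\,\big(R_\sigma(v)(s)-x(s)\big)\le \gamma(\eta,s)\,z\qquad\text{for all }(\eta,s)\in T .$$
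This forces $z\ge0$. The problem MPR($\sigma$) is to minimize $z$ over the feasible pairs. For $\gamma=1$ it is Chebyshev approximation of $x$ from $V_\sigma$. Other choices of $\gamma$ give weighted, unsymmetric and one-sided approximation.

Let $E_\sigma$ be the infimum, and put
$$P_\sigma:=\{(v,z)\text{ feasible}\mid z=E_\sigma\},\qquad Q_\sigma:=\{(R_\sigma(v),z)\mid (v,z)\in P_\sigma\}\subset C(S)\times\mathbb R .$$
As in [3], we regard $E$, $P$, $Q$ as mappings on the solvability set $\mathfrak L:=\{\sigma\mid P_\sigma\neq\emptyset\}$. For $\sigma\in\mathfrak L$ we have $E_\sigma=0$ if and only if $x\in V_\sigma$.

A set-valued mapping $\Phi$ on $\mathfrak L$ is *upper semicontinuous* (u.s.c.) at $\sigma$ if every open set containing $\Phi_\sigma$ contains $\Phi_{\sigma'}$ for all $\sigma'\in\mathfrak L$ near $\sigma$. It is *lower semicontinuous* (l.s.c.) at $\sigma$ if every open set meeting $\Phi_\sigma$ meets $\Phi_{\sigma'}$ for all $\sigma'\in\mathfrak L$ near $\sigma$.

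The *Slater condition* holds if some feasible pair satisfies all the inequalities strictly. A parameter $\sigma\in\mathfrak L$ is *normal* if
$$H_v:=\{h\in\mathbb R^N\mid p_h=R_\sigma(v)\,q_h\}$$
is one-dimensional for every $(v,E_\sigma)\in P_\sigma$.

For ordinary rational functions on an interval, with only $x$ varying, Maehly and Witzgall [9] proved continuity of the best approximation at normal points. Werner [10] proved discontinuity at non-normal points with $x\notin V_\sigma$. Cheney and Loeb [6] extended this to generalized rational functions on an interval, under a uniqueness hypothesis. Later work on the stability of best and near-best approximation is surveyed in [1]. For linear semi-infinite problems, where lower semicontinuity of the optimal set is tied to uniqueness, see [2, 4].

The closest earlier work is [3], where all coordinates of $\sigma$ vary. It contains the following results.

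- If $\#S\ge N-1$, then $P$ is u.s.c. at $\sigma$ if and only if the Slater condition holds and $P_\sigma$ is compact. These parameters form an open subset of $\mathfrak L$.
- The Slater condition and compactness of $Q_\sigma$ are necessary for $Q$ to be u.s.c. at $\sigma$. Together with normality they are sufficient.

Whether normality is also necessary is posed there as an open question, and lower semicontinuity of $P$ and $Q$ is left aside. We settle both problems.

Our criteria involve only $\sigma$ itself. For $z\ge0$ and $t=(\eta,s)$ define
$$g_z(t):=x(s)+\eta z\gamma(t),\qquad a_z(t):=\eta\,\big(B(s)-g_z(t)C(s)\big),$$
$$K_z:=\{w\in\mathbb R^N\mid q_w\ge0,\ \langle a_z(t),w\rangle\le0\text{ for all }t\in T\}.$$
Thus $(v,z)$ is feasible if and only if $v\in K_z\cap U_\sigma$. We say that $w\in K_z$ is *active* at $t$ if $\langle a_z(t),w\rangle=0$. For $z=E_\sigma$ we simply write $g$, $a$, $K$.

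This linearization is standard in fractional programming [7]. The admission of denominators with zeros is also an old device; see, e.g., [8].

**DEFINITION 1.1.** A non-empty finite set $I\subset T$ is *critical at level* $z$ if there are weights $\mu_t>0$ with $\sum_{t\in I}\mu_t=1$ and $\sum_{t\in I}\mu_ta_z(t)=0$. A subset of $T$ is *simple* if no two of its points share a base point. It is *admissible* if no two of its points share a base point that is isolated in $S$.

**DEFINITION 1.2.** Let $\sigma\in\mathfrak L$.

(a) A number $z\geq0$ is a *critical level* if $K_z\ne\{0\}$ and either $z=0$ or there is an admissible critical set at level $z$.

(b) A pair $(r,z)\in C(S)\times[0,\infty)$ is a *relaxed solution* if it has the following three properties.

- $g_z(-1,\cdot)\le r\le g_z(1,\cdot)$.
- $p_w=rq_w$ for some $w\neq0$ with $q_w\ge0$.
- If $z>0$, there is a critical set $I$ at level $z$ with $r=g_z$ on $I$, that is, $r(s)=g_z(\eta,s)$ for all $(\eta,s)\in I$.

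(c) We put
$$\begin{aligned}
D_\sigma&:=\{s\in S\mid q_w(s)=0\text{ for some }w\in K\setminus\{0\}\},\\
M_\sigma&:=\{s\in S\mid \text{some }w\in K\setminus\{0\}\text{ is active at }(1,s)\text{ or }(-1,s)\},\\
A_\sigma&:=\{t\in T\mid \text{every }w\in K\text{ is active at }t\}.
\end{aligned}$$
We call $\sigma$ *rigid* if $M_\sigma=\pi_2(A_\sigma)$, all points of $M_\sigma$ are isolated in $S$, and the family $(a(t))_{t\in A_\sigma}$ is affinely independent.

Each of the continuity properties considered here implies the Slater condition (Lemma 2.3). So let $\sigma\in\mathfrak L$ satisfy it. The main results are as follows.

(i) The limits of $E_{\sigma_n}$, for $\sigma_n\to\sigma$ in $\mathfrak L$, are exactly the critical levels (Section 4).

(ii) For all $S$ and $N$, the mapping $P$ is u.s.c. at $\sigma$ if and only if $P_\sigma$ is compact. These parameters form an open subset of the whole space $\mathfrak P$ (Section 5).

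(iii) If $x\notin V_\sigma$, then $Q$ is u.s.c. at $\sigma$ if and only if all points of $D_\sigma$ are isolated in $S$ and all relaxed solutions belong to $Q_\sigma$. If $x\in V_\sigma$, then $Q$ is u.s.c. and l.s.c. at $\sigma$ (Section 5).

(iv) Let $x\notin V_\sigma$ and $\Phi\in\{P,Q\}$. If $\#\Phi_\sigma=1$, then $\Phi$ is l.s.c. at $\sigma$ if and only if it is u.s.c. there. If $\#\Phi_\sigma>1$, then $\Phi$ is l.s.c. at $\sigma$ if and only if $\sigma$ is rigid and $E_\sigma$ is its only critical level (Section 6, which also treats $P$ for $x\in V_\sigma$).

(v) Let $x\notin V_\sigma$ and let $Q$ be u.s.c. at $\sigma$. Then $\sigma$ is normal if $S$ has at most one isolated point, or if $\sigma$ is an interior point of $\mathfrak L$. On every $S$ with at least two isolated points there is such a parameter, with $N=3$, that is not normal (Section 7).

A *$B$-variation* of $\sigma$ is a parameter of the form $(B',C,\gamma,x)$. We speak of $B$-continuous, $B$-u.s.c. and $B$-l.s.c. mappings when only $B$-variations in $\mathfrak L$ are admitted. Under the Slater condition, the criteria in (i)–(iv) turn out to be necessary already for these weaker properties. We do not treat variations of $x$ alone, so the discontinuity theorems of [6, 10] are not contained in our results.

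## 2. Slater's Condition and Critical Sets

Objects belonging to $\sigma'$ or $\sigma_n$ are marked by a prime or an upper index $n$. Since the constraints are positively homogeneous in $v$, we often omit the normalization $\|v\|=1$. We shall use the identities
$$a_z(1,s)+a_z(-1,s)=-z\Gamma(s)C(s),\tag{2.1}$$
$$a_z(t)=a_{z'}(t)+(z'-z)\gamma(t)C(s).\tag{2.2}$$

The closed convex cones $K_z$ increase with $z$. If $w\in K_z$ and $q_w(s)=0$, then $p_w(s)=0$, so $w$ is active at both $(1,s)$ and $(-1,s)$.

**LEMMA 2.1.** *Let $\sigma\in\mathfrak L$. Every unit vector of $K$ is a limit of vectors in $K\cap U_\sigma$. Hence $P_\sigma$ is compact if and only if $D_\sigma=\emptyset$.*

*Proof.* For $w\in K$, $v\in K\cap U_\sigma$ and $\tau>0$, the vector $w+\tau v$ lies in $K$ and has a positive denominator. It remains to note that $P_\sigma=(K\cap U_\sigma)\times\{E_\sigma\}$. ∎

The next lemma is a form of the classical Kolmogorov criterion (cf. [5]).

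**LEMMA 2.2.** (a) *If $\sigma\in\mathfrak L$ and $0<z\le E_\sigma$, there is a critical set at level $z$ with at most $N+1$ points.*

(b) *Every $w\in K_z$ is active on every critical set at level $z$. If $\sigma\in\mathfrak L$ and $E_\sigma>0$, then $A_\sigma$ is simple and contains all critical sets at level $E_\sigma$. Moreover, $t\in A_\sigma$ if and only if $r(s)=g(t)$ for all $(r,E_\sigma)\in Q_\sigma$.*

(c) *If $\sigma\in\mathfrak P$ satisfies the Slater condition and $I$ is critical at level $z$, then $\gamma\not\equiv0$ on $I$ and $E_\sigma\ge z$. In particular, every feasible pair $(v,z)$ is a solution.*

*Proof.* (a) Otherwise Carathéodory's theorem and separation give $v$ with $\langle a_z(t),v\rangle<0$ on $T$. By (2.1), $q_v>0$. By compactness, $v$ is feasible at a level below $z$, which is impossible.

(b) The terms of $\sum\mu_t\langle a_z(t),w\rangle=0$ are non-positive, so they all vanish. By (2.1), a vector in $K\cap U_\sigma$ cannot be active at both $(1,s)$ and $(-1,s)$. The last assertion follows from Lemma 2.1.

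(c) Let $(v^*,z^*)$ be strictly feasible. If $\gamma=0$ on $I$, then $0=\sum\mu_t\langle a_{z^*}(t),v^*\rangle<0$, a contradiction. If $(v,z')$ is feasible, then (2.2) gives
$$0=\sum\mu_t\langle a_z(t),v\rangle\le(z'-z)\sum\mu_t\gamma(t)q_v(s).$$
Hence $z'\ge z$. ∎

The following lemma and the perturbation in its proof are essentially those of [3, Propositions 2.3 and 3.2]. We include the proof because we need the perturbed problems to be solvable.

**LEMMA 2.3.** *Let $\sigma\in\mathfrak L$.*

(a) *If $\sigma$ satisfies the Slater condition, then so does every $\sigma'\in\mathfrak P$ near $\sigma$, and $\limsup_{\sigma'\to\sigma}E_{\sigma'}\le E_\sigma$.*

(b) *If $P$ or $Q$ is u.s.c. or l.s.c. at $\sigma$, then $E$ is continuous at $\sigma$. The same holds with respect to $B$-variations.*

(c) *If $E$ is continuous at $\sigma$, then $\sigma$ satisfies the Slater condition.*

*Proof.* (a) Let $(v,E_\sigma)\in P_\sigma$, let $(v^*,z^*)$ be strictly feasible, and let $z>E_\sigma$. By (2.2),
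$$\langle a_z,v+\tau v^*\rangle=\langle a,v\rangle+\tau\langle a_{z^*},v^*\rangle-\gamma\,\big[(z-E_\sigma)q_v+\tau(z-z^*)q_{v^*}\big].$$
This is negative on $T$ for small $\tau>0$. The strict inequalities and the positivity of the denominator persist near $\sigma$.

(b) Apply the definitions to the open set given by $|z-E_\sigma|<\varepsilon$.

(c) Suppose the Slater condition fails. Let $(v,E_\sigma)\in P_\sigma$ and $T_0:=\{\gamma=0\}$. If some $h$ satisfied $\langle a_0(t),h\rangle<0$ on $T_0$, then $(v+\tau h,z)$ would be strictly feasible for small $\tau>0$ and large $z$. By separation, therefore, $T_0$ contains a set $I$ that is critical at level $0$. It is simple because $\Gamma>0$.

Choose $\theta\in C(S)$ with $|\theta|\le1$ and $\theta(s)=\eta$ for $(\eta,s)\in I$. For $\delta>0$ put
$$z:=E_\sigma+1,\qquad\sigma':=(B,C,\gamma+\delta,x-\delta z\theta).$$
Then $a'_z=a_z-\delta z(1-\eta\theta)C$. So, for $\sigma'$, the pair $(v,z)$ is feasible and $I$ is critical at level $z$. Since $\gamma+\delta>0$, the parameter $\sigma'$ satisfies the Slater condition. By Lemma 2.2(c), $\sigma'\in\mathfrak L$ and $E_{\sigma'}=E_\sigma+1$. Letting $\delta\to0$ shows that $E$ is discontinuous at $\sigma$. ∎

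**LEMMA 2.4.** *Let $\sigma\in\mathfrak L$ satisfy the Slater condition, let $\sigma_n\to\sigma$ in $\mathfrak L$, and let $(v_n,E_n)\in P_{\sigma_n}$.*

(a) *The sequence $(v_n,E_n)$ is bounded. Each cluster point $(w,z)$ satisfies $z\le E_\sigma$, $\|w\|=1$ and $w\in K_z\subset K$.*

(b) *Suppose $E_n\to z>0$. For large $n$, let $I_n$ be a critical set of $\sigma_n$ at level $E_n$ with at most $N+1$ points. Then $\sigma$ has an admissible critical set $I$ at level $z$ with the following property: for any neighborhoods $O_t$ of the points $t\in I$, infinitely many $I_n$ meet all the $O_t$.*

*Proof.* Part (a) follows from Lemma 2.3(a) by passing to the limit.

For (b), list $I_n$ with its weights as an element of the compact space $(T\times[0,1])^{N+1}$, repeating points with weight zero if necessary. Take a cluster point of this sequence, and let $I$ consist of those of its points that have positive weight. Since $a^n_{E_n}\to a_z$ uniformly, $I$ is critical at level $z$, and it has the stated property. If $I$ contained both points over an isolated $s$, so would some $I_n$. This is excluded by Lemma 2.2(b). ∎

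## 3. Variations of the Numerator

Throughout this section, $\sigma\in\mathfrak L$ satisfies the Slater condition. We construct nearby solvable problems whose solutions have prescribed properties.

**LEMMA 3.1.** *If $(r,z)$ is a relaxed solution, then every neighborhood of $\sigma$ contains a $B$-variation $\sigma'\in\mathfrak L$ with $(r,z)\in Q_{\sigma'}$.*

*Proof.* Take $w$ as in Definition 1.2(b) and $v_0\in U_\sigma$. For $\varepsilon>0$ put
$$v:=w+\varepsilon v_0,\qquad B':=B+\varepsilon\,(rq_{v_0}-p_{v_0})\,v/\|v\|^2 .$$
Then $q_v>0$ and $\langle B',v\rangle=rq_v$, so $(v,z)$ is feasible for $\sigma'$. Also $B'\to B$ as $\varepsilon\to0$. This finishes the case $z=0$.

If $z>0$, take a critical set $I$ with $r=g_z$ on $I$. For $t\in I$,
$$a'_z(t)=a_z(t)-\varepsilon\langle a_z(t),v_0\rangle\,v/\|v\|^2 .$$
Hence $I$ is critical for $\sigma'$ with the same weights. Apply Lemmas 2.3(a) and 2.2(c). ∎

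**LEMMA 3.2.** *Let $z>0$, $w\in K_z$ and $\|w\|=1$. Let $\delta>0$ be so small that all $B$-variations with $\|B'-B\|_\infty\le7\delta$ satisfy the Slater condition. Let $J\subset T$ be finite and simple, with weights $\nu_t>0$ of sum $1$, such that*
$$|\langle a_z(t),w\rangle|<\delta\quad(t\in J),\qquad\Big\|\sum_{t\in J}\nu_ta_z(t)\Big\|<\delta.\tag{3.1}$$

(a) *There is a $B$-variation $\sigma'\in\mathfrak L$ with $\|B'-B\|_\infty\le7\delta$ and $E_{\sigma'}=z$, such that $r'=g_z$ on $J$ for every $(r',z)\in Q_{\sigma'}$.*

(b) *Suppose in addition that $w\in U_\sigma$, that $u$ is a unit vector orthogonal to $w$, and that there are real numbers $\lambda_t$ with*
$$\sum_{t\in J}\lambda_t=0,\qquad\sum_{t\in J}|\lambda_t|=1,\qquad\Big\|\sum_{t\in J}\lambda_ta_z(t)\Big\|<\delta.\tag{3.2}$$
*Then $\sigma'$ can be chosen so that, moreover, $\langle u,v'\rangle=0$ for every $(v',z)\in P_{\sigma'}$.*

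*Proof.* Since $q_w\ge0$, the vector $w$ lies in the closure of $U_\sigma$. Choose $v\in U_\sigma$ with $\langle a_z(t),v\rangle<\delta$ on $T$ and $|\langle a_z(t),v\rangle|<\delta$ on $J$. In case (b), take $v=w$. Choose continuous functions $\varphi_t:S\to[0,1]$, $t\in J$, with disjoint supports, such that $\varphi_t=1$ at the base point of $t$.

We first correct $B$ in the direction $v$. For $f\in C(S)$ define
$$\chi(f):=\max\big\{g_z(-1,\cdot)q_v,\ \min\{g_z(1,\cdot)q_v,\ f\}\big\}.$$
The mapping $\chi$ is non-expansive, and $\|\chi(p_v)-p_v\|_\infty\le\delta$. For $t\in J$ let $d_t:=g_z(t)q_v(s)-p_v(s)$, so that $|d_t|<\delta$. Then $p:=\chi(p_v+\sum d_t\varphi_t)$ satisfies
$$\|p-p_v\|_\infty\le2\delta,\qquad g_z(-1,\cdot)\le p/q_v\le g_z(1,\cdot),\qquad p/q_v=g_z\ \text{on }J .$$

Next we correct $B$ orthogonally to $v$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $y_1:=\sum\nu_ta_z(t)$. In case (a), put $b_t:=\Pi(a_z(t)-y_1)$. In case (b), put
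$$y_2:=\sum\lambda_ta_z(t),\qquad\theta_t:=\operatorname{sgn}\lambda_t-\sum_{j\in J}\nu_j\operatorname{sgn}\lambda_j,$$
$$b_t:=\Pi(a_z(t)-y_1)+\theta_t(\delta u-\Pi y_2).$$
Here $|\theta_t|\le2$, $\sum\nu_t\theta_t=0$ and $\sum\lambda_t\theta_t=1$. Thus in both cases
$$b_t\perp v,\qquad\|b_t-\Pi a_z(t)\|\le5\delta,\qquad\sum\nu_tb_t=0,$$
and in case (b) we also have $\sum\lambda_tb_t=\delta u$.

Now define
$$B':=B+(p-p_v)\,v+\sum_{t=(\eta,s)\in J}\eta\,\varphi_t\,\big(b_t-\Pi a_z(t)\big).$$
Then $\|B'-B\|_\infty\le7\delta$ and $\langle B',v\rangle=p$, so $(v,z)$ is feasible for $\sigma'$. For $t\in J$ we have $\langle a_z'(t),v\rangle=0$ and $\Pi a'_z(t)=b_t$, that is, $a_z'(t)=b_t$. Hence $J$ is critical for $\sigma'$ at level $z$.

By Lemma 2.2(c), $(v,z)\in P_{\sigma'}$. By Lemma 2.2(b), every solution $v'$ is orthogonal to all the $b_t$. This proves (a) and (b). ∎

*Remark 3.3.* If $J$ contains a critical set at level $z$, then weights satisfying the second condition in (3.1) always exist. It suffices to mix the weights of the critical set with a small multiple of the uniform weights on $J$.

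**LEMMA 3.4.** *Let $x\notin V_\sigma$. Suppose that $Q$ is $B$-l.s.c. at $\sigma$, or that $Q$ is $B$-u.s.c. at $\sigma$ and $Q_\sigma$ is compact. Then all points of $D_\sigma$ are isolated in $S$.*

*Proof.* Suppose that $w\in K$, $\|w\|=1$, $q_w(s_0)=0$, and $s_0$ is not isolated. Put $\Delta:=E_\sigma\Gamma(s_0)/2>0$. For a neighborhood $O$ of $s_0$ consider the open set
$$W:=\Big\{(r,z)\ \Big|\ \sup_{s\in O}|r(s)-r(s_0)|<\Delta\Big\}.$$
Under the first hypothesis, choose $O$ so that $W$ meets $Q_\sigma$. Under the second, equicontinuity allows us to choose $O$ so that $Q_\sigma\subset W$.

Let $I$ be critical at level $E_\sigma$, and choose $\eta_0$ so that $I\cup\{(\eta_0,s_0)\}$ is simple. The vector $w$ is active at both points over $s_0$, and every neighborhood of $s_0$ is infinite. So for each $\delta>0$ there is $s'\in O\setminus(\pi_2(I)\cup\{s_0\})$ with
$$|\langle a(-\eta_0,s'),w\rangle|<\delta,\qquad|g(-\eta_0,s')-g(\eta_0,s_0)|\ge\Delta .$$
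Apply Lemma 3.2(a) and Remark 3.3 to $J:=I\cup\{(\eta_0,s_0),(-\eta_0,s')\}$. We obtain $B$-variations $\sigma'\in\mathfrak L$, arbitrarily near $\sigma$, with $Q_{\sigma'}\cap W=\emptyset$. This contradicts either hypothesis. ∎

## 4. Continuity Properties of the Minimal Value

**PROPOSITION 4.1.** *Let $\sigma\in\mathfrak L$ satisfy the Slater condition. For $z\ge0$ the following are equivalent:*

(1) *$E_{\sigma_n}\to z$ for some sequence $\sigma_n\to\sigma$ in $\mathfrak L$;*

(2) *$z$ is a critical level;*

(3) *every neighborhood of $\sigma$ contains a $B$-variation $\sigma'\in\mathfrak L$ with $E_{\sigma'}=z$.*

*In particular, $E$ is continuous at $\sigma$ if and only if it is $B$-continuous there, and this holds if and only if $E_\sigma$ is the only critical level.*

*Proof.* The implication (1) ⇒ (2) is Lemma 2.4, and (3) ⇒ (1) is trivial.

(2) ⇒ (3). Let $w\in K_z$ with $\|w\|=1$. If $z=0$, then $p_w=xq_w$. So $(x,0)$ is a relaxed solution, and Lemma 3.1 applies.

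If $z>0$, let $I$ be an admissible critical set at level $z$. By Lemma 2.2(b), $w$ is active on $I$. Whenever both points over some $s$ lie in $I$, the point $s$ is not isolated. We then replace $(-1,s)$ by $(-1,s')$, where $s'$ is a new base point near $s$, and keep its weight. For each $\delta>0$ this produces a simple set $J$ satisfying (3.1). Apply Lemma 3.2(a). ∎

**COROLLARY 4.2.** *Let $S$ have no isolated points, and let $\sigma\in\mathfrak L$ satisfy the Slater condition. Then the limit values of $E$ at $\sigma$ fill exactly the interval $[E_*,E_\sigma]$, where $E_*:=\min\{z\ge0\mid K_z\neq\{0\}\}$.*

*Proof.* The minimum exists by compactness of the unit sphere. All subsets of $T$ are admissible, so Lemma 2.2(a), (c) identifies the critical levels. ∎

**EXAMPLE 4.3.** Consider classical rational approximation of type $(l,m)$ on a non-degenerate interval, with $\gamma=1$. If $0\ne w\in K_z$, then cancelling common factors in $p_w/q_w$ gives an element of $V_\sigma$ with error at most $z$. Hence $K_z=\{0\}$ for $z<E_\sigma$. The minimal value is therefore continuous under solvable variations of all data, even at non-normal points.

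## 5. Upper Semicontinuity of $P$ and $Q$

The first lemma adapts a dilation argument from [3, Propositions 5.3 and 6.3]. Varying $B$ instead of $x$ removes the hypothesis $\#S\ge N-1$.

**LEMMA 5.1.** *Let $\Phi\in\{P,Q\}$ be $B$-u.s.c. at $\sigma\in\mathfrak L$. Then $\Phi_\sigma$ is compact.*

*Proof.* Given a sequence $(y_n)$ in $\Phi_\sigma$, we construct $B$-variations $\sigma_n\to\sigma$ and points $y_n'\in\Phi_{\sigma_n}\setminus\Phi_\sigma$ with $y'_n-y_n\to0$. Then $(y'_n)$ has a cluster point in $\Phi_\sigma$, since otherwise the complement of the closure of $\{y_n'\}$ would violate upper semicontinuity. Hence $(y_n)$ has one too.

*Case 1: $E_\sigma>0$.* Put $B_n:=xC+(1+1/n)(B-xC)$. This multiplies every error function $R_\sigma(v)-x$, and hence the minimal value, by $1+1/n$. The optimal vectors are unchanged. Let $y_n'$ be the point that comes from the same optimal vector as $y_n$. Then $y_n'-y_n\to0$, because optimal error functions are bounded by $E_\sigma\|\gamma\|_\infty$.

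*Case 2: $E_\sigma=0$.* Here $Q_\sigma=\{(x,0)\}$, so only $\Phi=P$ needs attention. Write $y_n=(v_n,0)$ and $H:=\{h\mid p_h=xq_h\}$.

If $H\neq\mathbb R^N$, choose $v_n'\in U_\sigma\setminus H$ with $v'_n-v_n\to0$. Put
$$B_n:=B-(p_{v'_n}-xq_{v'_n})v'_n,\qquad y_n':=(v_n',0).$$

If $H=\mathbb R^N$, then $B=xC$. Choose $\eta$ with $\gamma(\eta,\cdot)\not\equiv0$, and put $B_n:=(x+\eta\gamma(\eta,\cdot)/n)C$. Then $P_{\sigma_n}=U_\sigma\times\{1/n\}$, and we take $y_n':=(v_n,1/n)$. ∎

**PROPOSITION 5.2.** *For arbitrary $S$ and $N$, let*
$$\tilde{\mathfrak L}:=\{\sigma\in\mathfrak L\mid\sigma\text{ satisfies the Slater condition and }P_\sigma\text{ is compact}\}.$$

(i) *$P$ is u.s.c. at $\sigma\in\mathfrak L$ if and only if $\sigma\in\tilde{\mathfrak L}$. Under the Slater condition this is also equivalent to $P$ being $B$-u.s.c. at $\sigma$.*

(ii) *$\tilde{\mathfrak L}$ is open in $\mathfrak P$.*

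*Proof.* (i) Necessity follows from Lemmas 2.3 and 5.1. Sufficiency is due to [3], and can be seen as follows. Let $\sigma\in\tilde{\mathfrak L}$, and let $(w,z)$ be a cluster point as in Lemma 2.4(a). Since $D_\sigma=\emptyset$, we have $w\in U_\sigma$. So $(w,z)$ is feasible and $z\le E_\sigma$, which means $(w,z)\in P_\sigma$.

(ii) Let $\sigma_n\to\sigma\in\tilde{\mathfrak L}$ in $\mathfrak P$. By Lemma 2.3(a), $\sigma_n$ satisfies the Slater condition for large $n$, and $\limsup E_{\sigma_n}\le E_\sigma$. The cone $K^n$ of $\sigma_n$ at level $E_{\sigma_n}$ contains a unit vector, obtained from a minimizing sequence.

Suppose that for infinitely many $n$ this cone contained a unit vector outside $U_{\sigma_n}$. A cluster point of these vectors would be a unit vector $w\in K$ with $\min q_w=0$, contrary to $D_\sigma=\emptyset$. Hence $P_{\sigma_n}$ is non-empty and compact for large $n$. ∎

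**PROPOSITION 5.3.** *Let $\sigma\in\mathfrak L$ satisfy the Slater condition. If $x\in V_\sigma$, then $Q$ is u.s.c. and l.s.c. at $\sigma$. If $x\notin V_\sigma$, the following are equivalent:*

(1) *$Q$ is u.s.c. at $\sigma$;*

(2) *$Q$ is $B$-u.s.c. at $\sigma$;*

(3) *all points of $D_\sigma$ are isolated in $S$, and every relaxed solution belongs to $Q_\sigma$.*

*Proof.* Let $x\in V_\sigma$. Then $Q_\sigma=\{(x,0)\}$, and $E_{\sigma'}\to0$ as $\sigma'\to\sigma$ by Lemma 2.3(a). Every $(r',E_{\sigma'})\in Q_{\sigma'}$ satisfies $\|r'-x'\|_\infty\le\|\gamma'\|_\infty E_{\sigma'}$. This proves the first assertion.

Now let $x\notin V_\sigma$. The implication (1) ⇒ (2) is trivial.

(2) ⇒ (3). The first condition follows from Lemmas 5.1 and 3.4. If a relaxed solution $(r,z)$ were not in $Q_\sigma$, then by Lemma 3.1 the complement of $\{(r,z)\}$ would violate (2).

(3) ⇒ (1). Let $\sigma_n\to\sigma$, $(v_n,E_n)\in P_{\sigma_n}$ and $r_n:=R_{\sigma_n}(v_n)$. It suffices to find a subsequence of $(r_n,E_n)$ that converges to a point of $Q_\sigma$. By Lemma 2.4(a), we may assume that $(v_n,E_n)\to(w,z)$ with $0\ne w\in K$.

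The zero set $Z$ of $q_w$ is compact and consists of isolated points, so it is finite and open. On the compact set $S\setminus Z$, the functions $r_n$ converge uniformly to $p_w/q_w$. On $Z$ they are bounded, by feasibility. After passing to a subsequence, $r_n$ therefore converges uniformly on $S$ to some $r\in C(S)$. We have
$$p_w=rq_w,\qquad g_z(-1,\cdot)\le r\le g_z(1,\cdot).$$

If $z>0$, take $I_n$ and $I$ as in Lemma 2.4(b). The functions $r_n-g^n_{E_n}$ vanish on $I_n$ and converge uniformly on $T$ to $r-g_z$. Hence $r=g_z$ on $I$. In either case $(r,z)$ is a relaxed solution, and so it belongs to $Q_\sigma$. ∎

## 6. Lower Semicontinuity of $P$ and $Q$

We use two elementary facts. If $P$ is l.s.c. (or $B$-l.s.c.) at $\sigma$, then so is $Q$, because $R_\sigma(v)$ is jointly continuous in $(\sigma,v)$ at points with $v\in U_\sigma$. If $\Phi\in\{P,Q\}$ is u.s.c. at $\sigma$ and $\#\Phi_\sigma=1$, then $\Phi$ is l.s.c. at $\sigma$.

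**PROPOSITION 6.1.** *Let $\sigma\in\mathfrak L$ satisfy the Slater condition, and let $x\in V_\sigma$. Then $P$ is l.s.c. (equivalently, $B$-l.s.c.) at $\sigma$ if and only if $\sigma$ is normal or the family $F(s):=B(s)-x(s)C(s)$, $s\in S$, is linearly independent.*

*Proof.* Let $H$ be the orthogonal complement of $F(S)$. Then $P_\sigma=(H\cap U_\sigma)\times\{0\}$, and $\sigma$ is normal if and only if $\dim H=1$. In that case $\#P_\sigma=1$, and Proposition 5.2 applies.

If the family is independent, then $S$ is finite and the orthogonal projection onto $H$ depends continuously on the parameter. Projecting a given $v\in H\cap U_\sigma$ onto $H'$ yields solutions of the nearby problems that converge to $v$.

Now let $\dim H\ge2$, and suppose $\sum\lambda_iF(s_i)=0$ with distinct points $s_i$ and $\lambda_1\neq0$. Choose $v\in H\cap U_\sigma$ and a unit vector $u\in H$ orthogonal to $v$. Choose $\varphi\in C(S)$ equal to $1$ at $s_1$ and to $0$ at the other $s_i$.

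For $B':=B+\varepsilon\varphi u$ with $\varepsilon>0$, we have $(v,0)\in P_{\sigma'}$. Every $(v',0)\in P_{\sigma'}$ satisfies
$$0=\sum\lambda_i\langle F'(s_i),v'\rangle=\varepsilon\lambda_1\langle u,v'\rangle.$$
But $v+\tau u$ is a solution for $\sigma$ when $\tau>0$ is small, and it is not orthogonal to $u$. So $P$ is not $B$-l.s.c. at $\sigma$. ∎

For the rest of this section, $\sigma\in\mathfrak L$ satisfies the Slater condition and $x\notin V_\sigma$.

**LEMMA 6.2.** *Let $Q$ be $B$-l.s.c. at $\sigma$.*

(a) *We have $M_\sigma=\pi_2(A_\sigma)$, and $D_\sigma\subset\pi_2(I)$ for every critical set $I$ at level $E_\sigma$.*

(b) *Suppose $\sigma$ is not rigid. Let $(v,E_\sigma)\in P_\sigma$ and $0\ne u\perp v$. Then there are $B$-variations $\sigma_n\to\sigma$ in $\mathfrak L$ all of whose optimal vectors are orthogonal to $u$.*

*Proof.* Let $I$ be any critical set at level $E_\sigma$.

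(a) Suppose a unit vector $w\in K$ is active at $t_0=(\eta_0,s_0)$, where $s_0\notin\pi_2(I)$. Apply Lemma 3.2(a) and Remark 3.3 to $J=I\cup\{t_0\}$. This gives $B$-variations, arbitrarily near $\sigma$, all of whose solutions satisfy $r'(s_0)=g(t_0)$. By lower semicontinuity the same holds on $Q_\sigma$, that is, $t_0\in A_\sigma$.

Since $I\subset A_\sigma$, it follows that $M_\sigma=\pi_2(A_\sigma)$. If there were a point $s_0\in D_\sigma\setminus\pi_2(I)$, the argument would apply to both signs $\eta_0$. This is impossible because $A_\sigma$ is simple.

(b) We may assume $\|u\|=1$. By (a), there are two cases.

If $(a(t))_{t\in A_\sigma}$ is affinely dependent, take a finitely supported affine dependence $\lambda$ with $\sum|\lambda_t|=1$. Put $J:=I\cup\operatorname{supp}\lambda$.

Otherwise some $t_1=(\eta,s_1)\in A_\sigma$ has a non-isolated base point. Given $\delta>0$, choose $t_2=(\eta,s_2)$ with $s_2\notin\pi_2(I)\cup\{s_1\}$ and $\|a(t_2)-a(t_1)\|<\delta$. Put $J:=I\cup\{t_1,t_2\}$ and $\lambda_{t_1}=-\lambda_{t_2}=1/2$, with $\lambda=0$ elsewhere.

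In both cases $J$ is simple, (3.2) holds, and (3.1) holds for $w=v$ by Remark 3.3. Apply Lemma 3.2(b) and let $\delta\to0$. ∎

**LEMMA 6.3.** *If $\sigma$ is rigid and $E_\sigma$ is its only critical level, then $P$ is l.s.c. at $\sigma$.*

*Proof.* The set $A:=A_\sigma$ is finite and open in $T$. Let $k:=\#A$, and fix $(v,E_\sigma)\in P_\sigma$. By (2.1) and $M_\sigma=\pi_2(A)$,
$$\langle a(t),v\rangle<0\qquad\text{on the compact set }T\setminus A.\tag{6.1}$$

We claim that $A$ is the only critical set at level $E_\sigma$. Let $I\subset A$ be critical, with weights $\mu$ extended by zero. By affine independence, every linear relation among the $a(t)$, $t\in A$, is a multiple of $\mu$. So these vectors have rank $k-1$, and there is $h$ with $\langle a(t),h\rangle=0$ on $I$ and $\langle a(t),h\rangle=-1$ on $A\setminus I$. By (6.1), $v+\varepsilon h\in K$ for small $\varepsilon>0$. This vector must be active on all of $A$, so $I=A$.

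Let $\sigma_n\to\sigma$ in $\mathfrak L$. By Proposition 4.1, $E_n:=E_{\sigma_n}\to E_\sigma$. Choose $v_n$ and $I_n$ as in Lemma 2.4. Applying part (b) of that lemma to arbitrary subsequences shows that $A\subset I_n$ for all large $n$.

In fact $I_n=A$ for large $n$. Otherwise, as $I_n$ is simple, infinitely many $v_n$ would be active at points $t_n$ with base points in the compact set $S\setminus M_\sigma$. A cluster point $(w,t)$ of the pairs $(v_n,t_n)$ would contradict the definition of $M_\sigma$.

Thus the vectors $a^n_{E_n}(t)$, $t\in A$, are linearly dependent, and they converge to a family of rank $k-1$. So they have rank $k-1$ for large $n$. It follows that the projection $v_n'$ of $v$ onto their orthogonal complement converges to $v$. By (6.1), $(v_n'/\|v_n'\|,E_n)\in P_{\sigma_n}$ for large $n$. ∎

**PROPOSITION 6.4.** *Let $\sigma\in\mathfrak L$ satisfy the Slater condition, let $x\notin V_\sigma$, and let $\Phi\in\{P,Q\}$.*

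(i) *If $\#\Phi_\sigma=1$, then $\Phi$ is l.s.c. at $\sigma$ if and only if it is u.s.c. at $\sigma$. For $\Phi=P$ both properties always hold.*

(ii) *If $\#\Phi_\sigma>1$, then $\Phi$ is l.s.c. at $\sigma$ if and only if $\sigma$ is rigid and $E_\sigma$ is its only critical level.*

*In both statements, "l.s.c." may be replaced by "$B$-l.s.c."*

*Proof.* The sufficiency statements, and the assertion on $P$ in (i), follow from Proposition 5.2, Lemma 6.3 and the two facts at the beginning of this section.

Conversely, let $\Phi$ be $B$-l.s.c. at $\sigma$. Then so is $Q$. By Lemma 2.3(b) and Proposition 4.1, $E_\sigma$ is the only critical level.

(i) Let $Q_\sigma=\{(r_0,E_\sigma)\}$. We verify condition (3) of Proposition 5.3. By Lemma 3.4, the points of $D_\sigma$ are isolated.

Let $(r,z)$ be a relaxed solution, with $w$ and, if $z>0$, $I$ as in Definition 1.2(b). Then $w\in K_z$, and $I$ is simple because $r=g_z$ on $I$. Hence $z$ is a critical level, so $z=E_\sigma$. By Lemma 2.2(b), $r=r_0$ on $\pi_2(I)$.

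For $v\in K\cap U_\sigma$ we have $R_\sigma(w+v)=R_\sigma(v)=r_0$, and therefore $p_w=r_0q_w$. Outside $\pi_2(I)$ we have $q_w>0$ by Lemma 6.2(a), so $r=r_0$ there as well.

(ii) Suppose $\sigma$ is not rigid. If $\Phi=P$, take distinct $v_1,v_2\in K\cap U_\sigma$. They are linearly independent, so there is $u\perp v_2$ with $\langle u,v_1\rangle\neq0$. Lemma 6.2(b) now contradicts lower semicontinuity.

If $\Phi=Q$, take optimal functions $r_i=R_\sigma(v_i)$, $i=1,2$, and a point $s_*$ with $r_1(s_*)\ne r_2(s_*)$. Then $s_*\notin\pi_2(A_\sigma)$, so $s_*\notin D_\sigma$ by Lemma 6.2(a). The vector
$$u:=B(s_*)-r_2(s_*)C(s_*)$$
is orthogonal to $v_2$ but not to $v_1$. Take $\sigma_n$ from Lemma 6.2(b).

By lower semicontinuity, there are optimal vectors $w_n$ of $\sigma_n$ with $R_{\sigma_n}(w_n)\to r_1$. A cluster point $w\in K\setminus\{0\}$ satisfies $p_w=r_1q_w$ and
$$0=\langle u,w\rangle=\big(r_1(s_*)-r_2(s_*)\big)\,q_w(s_*).$$
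Hence $s_*\in D_\sigma$, a contradiction. ∎

## 7. On Normality

We now answer the question raised in [3]. We use the following result [3, Corollary 6.2]: for $\sigma\in\mathfrak L$,
$$P_\sigma\text{ is compact}\iff Q_\sigma\text{ is compact and }\sigma\text{ is normal}.\tag{7.1}$$

**LEMMA 7.1.** *Let $\sigma\in\mathfrak L$ be non-normal, let $x\notin V_\sigma$, and let $E$ be continuous at $\sigma$. Then for every $s_1\in S$ there are $w\in K$ and $s_0\in S$ with $q_w(s_1)>0=q_w(s_0)$.*

*Proof.* By Lemma 2.3(c) and Proposition 4.1, $K_0=\{0\}$. Choose $(v,E_\sigma)\in P_\sigma$ with $\dim H_v\ge2$, and choose $0\neq h\in H_v$ with $q_h(s_1)=0$. If $q_h\equiv0$, then $p_h\equiv0$ and $h\in K_0$, which is impossible. So we may assume that $q_h$ takes a negative value.

Let $\tau$ be the largest number with $q_v+\tau q_h\ge0$, and put $w:=v+\tau h$. Then $q_w$ has a zero, and $q_w(s_1)>0$. Since $p_w=R_\sigma(v)q_w$, we have $w\in K$. ∎

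**PROPOSITION 7.2.** *Let $S$ have at most one isolated point, let $\sigma\in\mathfrak L$, and let $x\notin V_\sigma$.*

(i) *The following are equivalent:*

- *$P$ is u.s.c. at $\sigma$;*
- *$Q$ is u.s.c. at $\sigma$;*
- *$\sigma$ satisfies the Slater condition, $Q_\sigma$ is compact, and $\sigma$ is normal.*

(ii) *The following are equivalent:*

- *$P$ is l.s.c. at $\sigma$;*
- *$Q$ is l.s.c. at $\sigma$;*
- *$\sigma$ satisfies the Slater condition and $\#P_\sigma=1$.*

*Proof.* (i) By Proposition 5.2 and (7.1), the first and third statements are equivalent. They imply the second by compactness of $P_\sigma$ and joint continuity of $R_\sigma(v)$.

Let $Q$ be u.s.c. at $\sigma$. By Lemmas 2.3 and 5.1, $E$ is continuous at $\sigma$, the Slater condition holds, and $Q_\sigma$ is compact. Let $s_1$ be the isolated point of $S$, or any point if there is none. If $\sigma$ were not normal, Lemma 7.1 would give a point of $D_\sigma$ other than $s_1$. Such a point is not isolated, contrary to Proposition 5.3.

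(ii) The third statement implies the first by Proposition 6.4, and the first implies the second. Let $Q$ be l.s.c. at $\sigma$. The Slater condition holds by Lemma 2.3. If $\#Q_\sigma=1$, then $Q$ is u.s.c. by Proposition 6.4. So $\sigma$ is normal by (i), and $\#P_\sigma=1$.

Suppose that $\#Q_\sigma>1$. By Proposition 6.4, $\sigma$ is rigid and $K_0=\{0\}$. Hence $A_\sigma=\{t_1\}$ and $M_\sigma=\{s_1\}$, where $s_1$ is the isolated point. The span of $K$ has dimension at least $2$, so it contains some $h\ne0$ with $q_h(s_1)=0$. Since $\langle a(t_1),h\rangle=0$, also $p_h(s_1)=0$.

Let $v\in K\cap U_\sigma$. All vectors $v+\tau h$ are non-zero and satisfy the constraints over $s_1$. Those that lie in $K$ satisfy the constraints over the compact set $S\setminus\{s_1\}$ strictly. By (2.1), the constraints imply that the denominator is non-negative. So the non-empty closed set $\{\tau\mid v+\tau h\in K\}$ is also open, and it equals $\mathbb R$.

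Consequently $\pm h\in K$, which gives $q_h\equiv p_h\equiv0$. Thus $h\in K_0$, a contradiction. ∎

The hypothesis on $S$ cannot be weakened.

**PROPOSITION 7.3.** *Let $S$ have at least two isolated points, and let $N=3$. There is a non-normal $\sigma\in\mathfrak L$ with $\gamma=1$ and $x\notin V_\sigma$ at which $Q$ is both u.s.c. and l.s.c. At this parameter $P$ is l.s.c. but not u.s.c., and $P_\sigma$ is infinite.*

*Proof.* Let $s_1\ne s_2$ be isolated. Put $B\equiv(1,0,0)$ and
$$\big(C(s),x(s)\big):=\begin{cases}\big((0,1,0),\,1\big),&s=s_1,\\ \big((0,0,1),\,-1\big),&s=s_2,\\ \big((0,1,1),\,0\big)&\text{otherwise.}\end{cases}$$
If $w=(\alpha,\beta_1,\beta_2)\in K_z$, then
$$\beta_1,\beta_2\ge0,\qquad(1-z)\beta_1\le\alpha\le-(1-z)\beta_2 .$$
Hence $K_z=\{0\}$ for $z<1$, and $K_1=\{(0,\beta_1,\beta_2)\mid\beta_1,\beta_2\ge0\}$. It follows that $E_\sigma=1$ is the only critical level, that $Q_\sigma=\{(0,1)\}$, and that $P_\sigma$ is an open arc. Also $\dim H_v=2$ for all optimal $v$.

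We have $M_\sigma=\{s_1,s_2\}$ and $A_\sigma=\{(-1,s_1),(1,s_2)\}$. The corresponding vectors $a(t)$ are $(-1,0,0)$ and $(1,0,0)$. So $\sigma$ is rigid.

By Lemma 6.3, $P$ is l.s.c. at $\sigma$, and hence so is $Q$. By Proposition 6.4(i), $Q$ is u.s.c. at $\sigma$. By Proposition 5.2, $P$ is not. ∎

This example satisfies the condition $\#S\ge N-1$ of [3]. Our last result shows that every such example is a limit of unsolvable problems.

**PROPOSITION 7.4.** *Let $S$ be arbitrary, let $\sigma\in\mathfrak L$, and let $x\notin V_\sigma$.*

(i) *If $\sigma$ is an interior point of $\mathfrak L$ in $\mathfrak P$ and $E$ is continuous at $\sigma$, then $\sigma$ is normal.*

(ii) *We have $\sigma\in\tilde{\mathfrak L}$ if and only if $\sigma$ is an interior point of $\mathfrak L$ and $Q$ is u.s.c. at $\sigma$.*

*Proof.* (i) Suppose $\sigma$ is not normal. Let $I$ be critical at level $E_\sigma$, with weights $\mu_t$. By Lemmas 2.3(c) and 2.2(c), there is $t_1=(\eta_1,s_1)\in I$ with $\gamma(t_1)>0$. Take $w$ and $s_0$ from Lemma 7.1.

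Choose a continuous $\varphi:S\to[0,1]$ with $\varphi(s_1)=1$ that vanishes at the other base points of $I$ and has compact support in $\{q_w>0\}\cap\{\gamma(\eta_1,\cdot)>0\}$. For $\delta>0$ put
$$B':=B+\delta\eta_1\varphi\,C(s_0).$$
Then
$$\sum_{t\in I}\mu_t\,a'_{E_\sigma}(t)=\delta\mu_{t_1}C(s_0).$$
The right side has positive scalar product with every element of $U_{\sigma'}=U_\sigma$. So $\sigma'$ has no feasible pair with $z\le E_\sigma$.

On the other hand, let $v\in K\cap U_\sigma$ and $\tau>0$. Then $w+\tau v\in K$, and
$$R_{\sigma'}(w+\tau v)=R_\sigma(w+\tau v)+\eta_1\,\frac{\delta\tau\,q_v(s_0)\,\varphi}{q_w+\tau q_v}.$$
The last fraction is non-negative and tends to zero uniformly as $\tau\to0$. It is supported in a fixed compact set on which $\gamma(\eta_1,\cdot)>0$. So for every $z>E_\sigma$, the pair $(w+\tau v,z)$ is feasible for $\sigma'$ when $\tau$ is small.

Thus $E_{\sigma'}=E_\sigma$, and this value is not attained. Hence $\sigma'\notin\mathfrak L$ for all $\delta>0$, a contradiction.

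(ii) If $\sigma\in\tilde{\mathfrak L}$, then by Proposition 5.2 it is an interior point of $\mathfrak L$ and $P$ is u.s.c. there. Since $P_\sigma$ is compact, $Q$ is u.s.c. as well. The converse follows from (i), Lemmas 2.3 and 5.1, and (7.1). ∎

## References

1. A. R. Alimov, K. S. Ryutin, and I. G. Tsar'kov, Existence, uniqueness, and stability of best and near-best approximations, *Russian Math. Surveys* **78** (2023), 399–442.
2. B. Brosowski, "Parametric Semi-Infinite Optimization," Verlag Peter Lang, Frankfurt a.M./Bern, 1982.
3. B. Brosowski and C. Guerreiro, Stability of best rational Chebyshev approximation, *J. Approx. Theory* **61** (1990), 279–321.
4. M. J. Cánovas, M. A. López, J. Parra, and M. I. Todorov, Stability and well-posedness in linear semi-infinite programming, *SIAM J. Optim.* **10** (1999), 82–98.
5. E. W. Cheney, "Introduction to Approximation Theory," McGraw–Hill, New York, 1966.
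6. E. W. Cheney and H. L. Loeb, On the continuity of rational approximation operators, *Arch. Rational Mech. Anal.* **21** (1966), 391–401.
7. J.-P. Crouzeix, J. A. Ferland, and S. Schaible, Duality in generalized linear fractional programming, *Math. Programming* **27** (1983), 342–354.
8. C. B. Dunham, Dependence of best rational Chebyshev approximations on the domain, *Canad. Math. Bull.* **20**, No. 4 (1977).
9. H. Maehly and Ch. Witzgall, Tschebyscheff-Approximationen in kleinen Intervallen, II, *Numer. Math.* **2** (1960), 293–307.
10. H. Werner, On the rational Tschebyscheff operator, *Math. Z.* **86** (1964), 317–326.
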